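# Gradient Temporal-Difference Learning Under Arbitrarily Changing Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton et al. (2009) proved that GTD2 and TDC converge when transitions are drawn independently from a fixed distribution whose matrices $A$ and $C$ are nonsingular. Later work extended this to the trajectory of a fixed behavior policy. In this paper we let the behavior be chosen anew at every step, from a compact convex class, as an arbitrary function of the past. Under simple conditions on the step-size ratio, the unmodified algorithms stay bounded provided that nonsingularity holds for each member of the class separately. We also prove a converse. The iterates converge to the true value function when it is representable, and to the TD fixpoint of the limiting behavior when there is one. With two timescales, their asymptotic error always obeys the same bound as under fixed behavior, with the same optimal constant. Changing behavior does cost speed: the worst-case mean-square error has the order of the fast step size, rather than the slow one.

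## 1. Motivation

Off-policy learning is meant to let an agent evaluate one policy while acting as it sees fit. An agent that is learning, however, keeps changing how it acts. Its behavior may react discontinuously to its latest reward or estimates, and it may never settle. The convergence theory of gradient temporal-difference methods leaves this case out, a limitation already noted by Maei et al. (2010).

The theorems of Sutton et al. (2009) have been strengthened in other ways. Yu (2017) and Karmakar and Bhatnagar (2018) treated Markov trajectories, with the two-timescale iterates constrained or assumed bounded. Liu, Chen and Zhang (2025) proved boundedness under Markov noise on one timescale. Mahadevan et al. (2026) did so on two, and obtained convergence of unprojected TDC with eligibility traces. Mean-square rates were given by Kaledin et al. (2020) and Haque, Khodadadian and Maguluri (2024). All of these gradient-TD results fix the behavior policy.

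Existing treatments of changing behavior alter the algorithm. Lehnert and Precup (2015) add policy-gradient terms. Zhang, Yao and Whiteson (2021) use projections, regularization and a slowly moving target network, on which the behavior depends in a Lipschitz way. General results on stochastic recursive inclusions (Yaji & Bhatnagar 2020) leave the stability of the limiting inclusion to be established. That is the main difficulty, because switching among stable linear systems can be unstable (Liberzon 2003).

Here we show that for one-step GTD2 and TDC it suffices to check the fixed behaviors one at a time. We assume no continuity, slow variation or convergence of the behavior, and use no projection. The two main theorems are deterministic statements about individual data sequences.

## 2. Linear value-function approximation

Consider an MDP with $N$ states and finitely many actions. A target policy $\pi$ has transition matrix $P$ and expected rewards $R$. Its value function solves $V=R+\gamma PV$, where $\gamma\in[0,1)$. Rewards have finite variance. We approximate $V$ by $\Phi\theta$, where the rows of $\Phi$ are the feature vectors $\phi_s\in\mathbb R^n$. A state distribution $d$, with $D=\operatorname{diag}(d)$, determines the triple

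$$X(d)=(A,b,C)=\big(\Phi^\top D(I-\gamma P)\Phi,\ \Phi^\top DR,\ \Phi^\top D\Phi\big),$$

which is linear in $d$. A *TD fixpoint* is a solution of $A\theta=b$.

Let $\mathcal F_k$ be the history before the transition $(s_k,r_k,s'_k)$. We consider two settings.

*Direct sampling.* A compact convex set $\mathcal D$ of state distributions is given. The behavior selects any $\mathcal F_k$-measurable $d_k\in\mathcal D$. Then $s_k$ is drawn from $d_k$, and the transition follows $\pi$. We put $\rho_k=1$. The setting of Sutton et al. (2009) is the case in which $\mathcal D$ is a single point.

*Trajectory sampling.* A class $\mathcal P=\prod_s\mathcal P_s$ of stationary policies is given. Each $\mathcal P_s$ is a compact convex set of action distributions, all positive on the actions that $\pi$ can take in $s$. Each $\mu\in\mathcal P$ is assumed to have a unique invariant distribution $d_\mu$, and $\mathcal D=\{d_\mu:\mu\in\mathcal P\}$. The history $\mathcal F_k$ includes $s_k$. The behavior selects any $\mathcal F_k$-measurable $\mu_k\in\mathcal P$ and draws $a_k$ from $\mu_k(\cdot\mid s_k)$. Then $s_{k+1}=s_k'$. The ratio $\rho_k=\pi(a_k\mid s_k)/\mu_k(a_k\mid s_k)$ is bounded by compactness.

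With $\phi_k=\phi_{s_k}$ and $\phi'_k=\phi_{s'_k}$, the *data stream* is

$$X_k=(A_k,b_k,C_k)=\rho_k\big(\phi_k(\phi_k-\gamma\phi'_k)^\top,\ r_k\phi_k,\ \phi_k\phi_k^\top\big).$$

From fixed initial values, the two algorithms are

$$w_{k+1}=w_k+\beta_k(b_k-A_k\theta_k-C_kw_k),\tag{1}$$

$$\theta_{k+1}=\theta_k+\alpha_k\big[A_k^\top w_k+\tau(b_k-A_k\theta_k-C_kw_k)\big],\tag{2}$$

where $\tau=0$ gives GTD2 and $\tau=1$ gives TDC. These are the original updates, weighted by $\rho_k$.

Write $\varepsilon_k=\alpha_k/\beta_k$. We use two step-size conditions.

* **(S1)** $\alpha_k,\beta_k>0$, $\ \beta_k\to0$, $\ \sum_k\alpha_k=\infty$, and $\sum_k|\varepsilon_{k+1}-\varepsilon_k|<\infty$.
* **(S2)** The step sizes are deterministic and $\sum_k\beta_k^2<\infty$. Under trajectory sampling, $\beta_k$ is also nonincreasing.

Under (S1) the ratio has a limit $\varepsilon_\infty$. Every constant or nonincreasing ratio is allowed, and $\varepsilon_\infty=0$ is the two-timescale case.

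## 3. Objective functions

Each triple $X$ with $C$ positive definite has its own projected Bellman error,

$$\mathrm{MSPBE}_X(\theta)=(b-A\theta)^\top C^{-1}(b-A\theta).$$

Changing behavior therefore gives a family of objectives. Call a set $K$ of triples *regular* if it is compact and convex, every $A$ in it is nonsingular, and every $C$ in it is symmetric positive definite. Define

$$J(\theta)=\max_{X\in K}\mathrm{MSPBE}_X(\theta),\qquad \sigma^2=\min_{X\in K}\lambda_{\min}(A^\top C^{-1}A),\qquad \lambda=\min_{X\in K}\lambda_{\min}(C).$$

For any reference vector $\theta^\circ$, the TD fixpoint of each $X\in K$ satisfies

$$\|A^{-1}b-\theta^\circ\|\le \sqrt{J(\theta^\circ)}\,/\sigma.\tag{3}$$

Equality holds if $K=\{X\}$ and $A^{-1}b-\theta^\circ$ is an eigenvector of $A^\top C^{-1}A$ for $\sigma^2$. Our aim is the same bound for the iterates.

We will use only one property of the data, a set-valued form of the averaging condition of Kushner and Clark (1978). A *window* is an interval of times $[k,l)$. Its *length* is $h=\sum_{k\le i<l}\beta_i$, and a bar denotes its weighted average, as in $\bar X=h^{-1}\sum_{k\le i<l}\beta_iX_i$. Let $\|X\|=\|A\|+\|b\|+\|C\|$. The stream *averages into $K$ with bound $B$* if

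$$\operatorname{dist}(\bar X,K)\to0\qquad\text{and}\qquad\limsup\ h^{-1}\sum_{k\le i<l}\beta_i\|X_i\|<B$$

along every sequence of windows with $k\to\infty$ and lengths bounded away from $0$ and $\infty$. The averages need not converge.

**Lemma 1** (Sampling)**.** *In either setting of Section 2, $\mathcal D$ and $K=X(\mathcal D)$ are compact and convex, and the following hold for every behavior.*

*(a) Under (S2), with probability one the stream averages into $K$ with a deterministic bound $B$. Almost surely on the event that $d_k\to d$, or that $\mu_k\to\mu$ with $d=d_\mu$, it averages into $\{X(d)\}$.*

*(b) There are constants $\omega(m)\to0$, independent of the behavior and of $k$, such that*

$$\operatorname{dist}\Big(\mathbb E\Big[\frac1m\sum_{i=k}^{k+m-1}X_i\,\Big|\,\mathcal F_k\Big],\,K\Big)\le\omega(m).$$

*Proof.* Suppose $Y_k$ is $\mathcal F_{k+1}$-measurable with uniformly bounded conditional second moments. Then the martingale $\sum_k\beta_k(Y_k-\mathbb E[Y_k\mid\mathcal F_k])$ converges almost surely. In window averages we may thus replace $Y_k$ by its conditional mean, at a cost of $o(1)$. Taking $Y_k=\|X_k\|$ gives $B$, which we choose so that also $\|A_k\|+\|C_k\|\le B$ always.

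Under direct sampling, $\mathbb E[X_k\mid\mathcal F_k]=X(d_k)\in K$. The claims follow by convexity, with $\omega=0$.

Under trajectory sampling, $\mathbb E[X_k\mid\mathcal F_k]=X(\mathbf 1_{s_k})$, where $\mathbf 1_s$ is the point mass at $s$. We use state-action frequencies, as in Derman (1970). Let $\mathcal E$ consist of the arrays $f(s,a)=d_s\mu(a\mid s)$, with $d$ any distribution and $\mu\in\mathcal P$. This set is compact, and it is convex because each $\mathcal P_s$ is. Define

$$(\Gamma f)(s')=\sum_{s,a}f(s,a)\Pr(s'\mid s,a)-\sum_af(s',a).$$

The set $\mathcal E_0=\{f\in\mathcal E:\Gamma f=0\}$ is compact and convex, and its state marginals form $\mathcal D$.

The array $f_k(s,a)=\mathbf 1_{s_k}(s)\mu_k(a\mid s)$ lies in $\mathcal E$, and $\Gamma f_k=\mathbb E[\mathbf 1_{s_{k+1}}\mid\mathcal F_k]-\mathbf 1_{s_k}$. Summation by parts gives

$$\Gamma\bar f=h^{-1}\sum_{k\le i<l}\beta_i(\mathbf 1_{s_{i+1}}-\mathbf 1_{s_i})+o(1)=O(\beta_k/h)+o(1).$$

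So every limit point of $\bar f$ lies in $\mathcal E_0$. If $\mu_k\to\mu$, such a point has the form $d_s\mu(a\mid s)$, which forces $d=d_\mu$. This proves (a).

For (b), the array $f=\mathbb E[m^{-1}\sum_{i=k}^{k+m-1} f_i\mid\mathcal F_k]$ lies in $\mathcal E$, and $\|\Gamma f\|_1\le2/m$ by telescoping. By compactness, its distance from $\mathcal E_0$ tends to zero uniformly as $m\to\infty$. □

## 4. Derivation of the Lyapunov function

The usual two-timescale proof has $w_k$ track $C^{-1}(b-A\theta_k)$. That target is unavailable when $X$ changes as fast as $w_k$ does. We replace it by one nonlinear map that serves all of $K$. The starting point is the dual form of the MSPBE used by Liu et al. (2015):

$$(Au)^\top C^{-1}Au=\max_v\,(2v^\top Au-v^\top Cv).$$

**Lemma 2** (A common dual vector)**.** *Let $K$ be regular and $0<\sigma_0<\sigma$. There is a Lipschitz map $v:\mathbb R^n\to\mathbb R^n$ with $v(0)=0$ such that*

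$$2v(u)^\top Au-v(u)^\top Cv(u)\ge\sigma_0^2\|u\|^2\quad\text{for all }u\text{ and all }X\in K.\tag{4}$$

*Proof.* Fix a unit vector $u$. Let $X_*$ minimize $(Au)^\top C^{-1}Au$ over $K$, and put $v_*=C_*^{-1}A_*u$. Because $K$ is convex, the derivative at $X_*$ toward any $X\in K$ is nonnegative:

$$2v_*^\top(A-A_*)u-v_*^\top(C-C_*)v_*\ge0.$$

Adding $2v_*^\top A_*u-v_*^\top C_*v_*\ge\sigma^2$ gives $2v_*^\top Au-v_*^\top Cv_*\ge\sigma^2$ for every $X\in K$.

As $K$ is bounded, the same $v_*$ satisfies (4) on a neighborhood of $u$ in the unit sphere. Cover the sphere by finitely many such neighborhoods, and combine their vectors with a Lipschitz partition of unity. This preserves (4), whose left side is concave in $v$. Finally, extend by $v(u)=\|u\|\,v(u/\|u\|)$. The extension is Lipschitz, and both sides of (4) are homogeneous of degree two. □

Fix $\theta^\circ$ and write $x=\theta-\theta^\circ$, $z=(x,w)$ and $\xi=b-A\theta^\circ$. Let $g$ be a map with Lipschitz constant $L$ and $g(0)=0$; it will be a multiple of $v$. Define

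$$u=x-\tau\varepsilon w,\qquad y=w+g(u),\qquad U_\varepsilon(z)=\|u\|^2+\varepsilon\|y\|^2 .$$

This has the shape of a composite Lyapunov function from singular perturbation theory (Saberi & Khalil 1984), with $-g$ in place of the fast equilibrium. Since $x=u+\tau\varepsilon(y-g(u))$,

$$\|x\|\le(1+\sqrt\varepsilon+\varepsilon L)\sqrt{U_\varepsilon(z)}.\tag{5}$$

With $M=C+\tau\varepsilon A$, the drift of $U_\varepsilon$ will be bounded by

$$\begin{aligned}Q_\varepsilon(X,z)&=2u^\top A^\top w+2y^\top(\xi-Ax-Cw)+2\varepsilon LB\|y\|\|w\|\\&=2y^\top\xi-2g(u)^\top Au-2y^\top Mw+2\varepsilon LB\|y\|\|w\|.\end{aligned}\tag{6}$$

The terms $\pm2w^\top Au$ cancel for every $A$. This skew-symmetric cancellation is classical in adaptive control (Morgan & Narendra 1977). Note that $Q_\varepsilon$ is affine in $X$.

Below, $c$ denotes a constant that may change from line to line.

**Lemma 3** (One window)**.** *Assume (S1). Let $[k,l)$ have length $h\le1$, and suppose $\sum\beta_i(\|A_i\|+\|C_i\|)\le Bh$. Here and below, sums are over the window. Put*

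$$\varepsilon=\varepsilon_k,\quad\Omega=\sum|\varepsilon_{i+1}-\varepsilon_i|,\quad S=\sum\beta_i\|\xi_i\|,\quad H=h\|z_k\|+S,\quad U_i=U_{\varepsilon_i}(z_i).$$

*Then, for $k\le i\le l$ and with $c$ depending only on $B$, $L$ and the ratio sequence,*

$$\|z_i-z_k\|\le cH,\qquad\|w_l-w_k-h(\bar\xi-\bar Ax_k-\bar Cw_k)\|\le chH,\tag{7}$$

$$U_l-U_k\le\varepsilon h\,Q_\varepsilon(\bar X,z_k)+c\varepsilon H^2+c\Omega(\|z_k\|^2+S^2).\tag{8}$$

*Proof.* The updates give

$$\|z_{i+1}-z_i\|\le c\beta_i\big((\|A_i\|+\|C_i\|)\|z_i\|+\|\xi_i\|\big).$$

The discrete Gronwall inequality yields the first part of (7). It follows that the right sides above sum to at most $cH$. Summing (1) and replacing $z_i$ by $z_k$ gives the second part of (7).

Next, (2) can be written as $x_{i+1}-x_i=\varepsilon_i\beta_iA_i^\top w_i+\tau\varepsilon_i(w_{i+1}-w_i)$. Sum this over the window. Replacing $\varepsilon_i$ by $\varepsilon$ costs $O(\Omega H)$. Then replacing $A_i^\top w_i$ by $A_i^\top w_k$ costs $O(\varepsilon hH)$.

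Let $\Delta u$ and $\Delta y$ be the changes of $u$ and $y$ from $z_k$ to $z_l$, with $\varepsilon$ held fixed. We obtain

$$\Delta u=\varepsilon h\bar A^\top w_k+O(\varepsilon hH+\Omega H),$$

$$\|\Delta y-(w_l-w_k)\|\le L\|\Delta u\|\le\varepsilon hLB\|w_k\|+O(\varepsilon hH+\Omega H).$$

In particular, $\Delta u=O((\varepsilon+\Omega)H)$ and $\Delta y=O(H)$. Together with (7), this gives

$$\begin{aligned}U_\varepsilon(z_l)-U_k&=2u_k^\top\Delta u+2\varepsilon y_k^\top\Delta y+\|\Delta u\|^2+\varepsilon\|\Delta y\|^2\\&\le\varepsilon hQ_\varepsilon(\bar X,z_k)+c(\varepsilon h+\Omega)H\|z_k\|+c(\varepsilon+\Omega)H^2.\end{aligned}$$

Finally, $|U_l-U_\varepsilon(z_l)|\le c\Omega\|z_l\|^2$ and $h\|z_k\|\le H\le\|z_k\|+S$. These give (8). □

## 5. Proof of convergence of GTD2

This section bounds the GTD2 iterates on any stream that averages into a regular set.

**Theorem 1** (Convergence of GTD2)**.** *Let $\tau=0$ and assume (S1). Suppose the stream averages into a regular set $K$ with bound $B$. Then $(\theta_k,w_k)$ is bounded, and for every $\theta^\circ$,*

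$$\limsup_{k\to\infty}\|\theta_k-\theta^\circ\|\le\kappa\,\sqrt{J(\theta^\circ)}\,/\sigma,\tag{9}$$

*where $\kappa$ depends only on $K$, $B$ and $\varepsilon_\infty$. If $\varepsilon_\infty=0$, then $\kappa=1$. If the members of $K$ share a TD fixpoint $\theta^*$, then $\theta_k\to\theta^*$ and $w_k\to0$.*

The equality case of (3) shows that the constant $1$ cannot be lowered.

*Proof.* **Step 1: the drift.** We find $g$ and constants $p,q,\nu>0$ such that

$$Q_\varepsilon(X,z)\le pJ-qU_\varepsilon(z)-\nu\|z\|^2\tag{10}$$

for all $X\in K$, all $z$, and all $\varepsilon\ge0$ near $\varepsilon_\infty$. Here $J=J(\theta^\circ)$. For GTD2 we have $M=C$ and $u=x$.

Suppose first that $\varepsilon_\infty=0$, and take $g=v$. Since $g(u)=y-w$,

$$g(u)^\top Cg(u)+2y^\top Cw=y^\top Cy+w^\top Cw.$$

Combining this with (4), (6) and $2y^\top\xi-y^\top Cy\le\xi^\top C^{-1}\xi\le J$ gives

$$Q_\varepsilon(X,z)\le J-\sigma_0^2\|u\|^2-\lambda\|w\|^2+c\varepsilon\|z\|^2.\tag{11}$$

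Also $U_\varepsilon(z)=\|u\|^2+O(\varepsilon)\|z\|^2$. Hence (10) holds for small $\varepsilon$, with $p=1$ and any $q\in(0,\sigma_0^2)$.

Suppose now that $\varepsilon_\infty>0$. Fix $\sigma_0=\sigma/2$ and take $g=\zeta v$ with $0<\zeta\le1$, so that $L=O(\zeta)$. From (4), (6) and $w^\top Mw\ge\lambda\|w\|^2$,

$$Q_\varepsilon(X,z)\le2\|y\|\|\xi\|-\zeta\sigma_0^2\|u\|^2-2\lambda\|w\|^2+c\zeta(\|u\|\|w\|+\|w\|^2),\tag{12}$$

where $c$ does not depend on $\zeta$. For small enough $\zeta$, Young's inequality bounds the sum of the last three terms by $-\frac12\zeta\sigma_0^2\|u\|^2-\lambda\|w\|^2$. This is at most $-3\nu\|z\|^2$ for some $\nu>0$. Since $\|\xi\|^2\le\|C\|J$, we can choose $p$ so that $2\|y\|\|\xi\|\le\nu\|z\|^2+pJ$. Choosing $q$ with $qU_\varepsilon(z)\le\nu\|z\|^2$ gives (10).

**Step 2: two recursions.** Fix a small $t>0$. Divide time into consecutive windows $[k_j,k_{j+1})$, each the shortest with length $h_j\ge t$. This is possible because $\sum\beta_k=\infty$, and $h_j\to t$ because $\beta_k\to0$. A superscript $j$ denotes the value at time $k_j$. Constants $c$ may now depend on $K$ and $\theta^\circ$, but not on $t$.

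For large $j$, Lemma 3 applies with $S\le ch_j$ and $H\le ch_j(\|z^j\|+1)$. Moreover, $\bar X$ is within $t$ of some $X\in K$. Replacing $\bar X$ by $X$ changes $Q_\varepsilon$ by at most $ct(\|z^j\|^2+1)$.

Take $t$ so small that the term $-\nu\|z\|^2$ in (10) absorbs the errors $ct\|z\|^2$. With $\hat\alpha_j=\varepsilon_{k_j}h_j$, inequality (8) becomes

$$U^{j+1}\le(1-q\hat\alpha_j)U^j+\hat\alpha_j(pJ+ct)+c\Omega_j(\|z^j\|^2+1).\tag{13}$$

For small $t$ we also have $q\hat\alpha_j\le1$ and $\|I-h_jC\|\le1-\lambda h_j$. Thus (7) gives

$$\|w^{j+1}\|\le(1-\tfrac12\lambda h_j)\|w^j\|+ch_j\big(\|x^j\|+\sqrt J+t\big).\tag{14}$$

Both recursions hold from some $j_0$ on. By (S1), $\sum_j\Omega_j<\infty$. The sum of $\alpha_i$ over window $j$ is at most $\hat\alpha_j+\Omega_jh_j$, so $\sum_j\hat\alpha_j=\infty$.

**Step 3: boundedness.** As in Mahadevan et al. (2026), we control the fast iterate by a running maximum. Let

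$$G_j=\max\{1,\ (pJ+ct)/q,\ U^{j_0},\dots,U^j\}.$$

By (5) and (14), $\|z^j\|^2+1\le c'G_j$ for some $c'$ independent of $j$. Then (13) gives $G_{j+1}\le(1+cc'\Omega_j)G_j$. Hence $G_j$ and $z^j$ are bounded, and the last term of (13) is summable.

**Step 4: the limit.** We use an elementary fact. Suppose $0\le e_{j+1}\le(1-\eta_j)e_j+\eta_jf_j+o_j$, with $\eta_j\in[0,1]$, $\sum\eta_j=\infty$ and $\sum|o_j|<\infty$. Then $\limsup e_j\le\limsup f_j$.

Applying this to (13), using (5), and then applying it to (14), we get

$$\limsup_j\|x^j\|\le(1+\sqrt{\varepsilon_\infty}+\varepsilon_\infty L)\sqrt{\frac{pJ+ct}q},\qquad\limsup_j\|w^j\|\le c(\sqrt J+\sqrt t).$$

The right sides stay bounded as $t\to0$. By (7), the iterates therefore move by at most $ct$ within late windows. Letting $t\to0$ proves (9) with

$$\kappa=\sigma(1+\sqrt{\varepsilon_\infty}+\varepsilon_\infty L)\sqrt{p/q},$$

and also $\limsup\|w_k\|\le c\sqrt J$. If $\varepsilon_\infty=0$, then $p=1$ and $q$ can be taken arbitrarily close to $\sigma^2$, which gives $\kappa=1$. For the last claim take $\theta^\circ=\theta^*$, so that $J=0$. □

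## 6. Proof of convergence of TDC

**Theorem 2** (Convergence of TDC)**.** *Let $\tau=1$, and keep the other hypotheses of Theorem 1. Suppose also that*

$$C+\tfrac12\varepsilon_\infty(A+A^\top)\ \text{ is positive definite for every }X\in K.\tag{15}$$

*Then all the conclusions of Theorem 1 hold.*

Condition (15) is automatic in the two-timescale case. For a constant ratio, it is the condition of Maei (2011), imposed on each fixed behavior separately.

*Proof.* Steps 2–4 above used only (10) and the results of Section 4, which hold for both values of $\tau$. It remains to prove (10) with $M=C+\varepsilon A$ and $u=x-\varepsilon w$.

If $\varepsilon_\infty=0$, the new term $-2\varepsilon y^\top Aw$ in (6) is $O(\varepsilon)\|z\|^2$, so (11) still holds. Since $\|u\|^2=\|x\|^2+O(\varepsilon)\|z\|^2$, we again obtain (10) with $p=1$ and any $q\in(0,\sigma_0^2)$.

If $\varepsilon_\infty>0$, then (15) and compactness give $\lambda'>0$ such that $w^\top Mw\ge\lambda'\|w\|^2$ for all $X\in K$ and all $\varepsilon$ near $\varepsilon_\infty$. Thus (12) holds with $\lambda'$ in place of $\lambda$. Since $\|z\|^2\le c(\|u\|^2+\|w\|^2)$, the rest of Step 1 is unchanged. □

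From now on $K=X(\mathcal D)$, and (15) is assumed whenever the algorithm is TDC.

**Corollary 1** (Arbitrary behavior)**.** *Consider either algorithm, in either sampling setting, under (S1) and (S2). For every behavior the following hold with probability one.*

*(a) If $A$ and $C$ are nonsingular for every $d\in\mathcal D$, then the iterates are bounded and satisfy (9). In particular, for every $\theta^\circ$,*

$$\limsup_k\|\theta_k-\theta^\circ\|\le\kappa(1+\gamma)\|\Phi\theta^\circ-V\|_\infty/\sigma .$$

*If $V=\Phi\theta^*$, then $\theta_k\to\theta^*$.*

*(b) If the behavior converges to a limit, possibly random, at which $A$ and $C$ are nonsingular, then $\theta_k$ converges to the TD fixpoint of that limit.*

*Proof.* Apply Theorem 1 or 2 on each sample path given by Lemma 1(a). The MSPBE is at most the unprojected error $\|(I-\gamma P)(\Phi\theta^\circ-V)\|_D^2$, which is at most $(1+\gamma)^2\|\Phi\theta^\circ-V\|_\infty^2$. □

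A one-point $\mathcal D$ and a constant ratio recover Theorem 1 of Sutton et al. (2009). A one-point $\mathcal D$ with $\varepsilon_\infty=0$ recovers their Theorem 2 for ratios of bounded variation. Fixed behavior does not need that restriction, but Section 8 shows that it cannot simply be dropped here.

## 7. Rates and singular problems

When $V$ is representable, the same inequalities give a rate that is uniform over behaviors. They also give stability without nonsingularity of $A$.

**Theorem 3** (Representable value functions)**.** *Consider either algorithm, in either sampling setting. Suppose that $V=\Phi\theta^*$ and that $C$ is nonsingular throughout $K$. Let $\alpha_k=\alpha_0(k+1)^{-\chi}$ and $\beta_k=\beta_0(k+1)^{-\psi}$, with $0<\psi\le\chi\le1$.*

*(a) Suppose $K$ is regular. If $\chi=1$, suppose also that $\alpha_0>1/q$, where $q$ is the constant in (10). Then there is one constant $c$ such that*

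$$\mathbb E\|\theta_k-\theta^*\|^2\le c\beta_k\quad\text{for all }k\text{ and all behaviors.}$$

*(b) Suppose $\psi>1/2$, and allow $A$ to be singular. For every behavior, with probability one, the iterates are bounded and every limit point of $\theta_k$ is a TD fixpoint of some $X\in K$.*

Since $q$ depends on the step sizes only through $\varepsilon_\infty$, part (a) gives the rate $O(1/k)$ for a constant ratio, $\chi=1$ and large $\alpha_0$.

*Proof.* Take $\theta^\circ=\theta^*$. Then $\xi=0$ on $K$, $J=0$, and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. Apply Lemma 3 to the windows $[k,k+m)$, with $m$ fixed. As $k\to\infty$,

$$\beta_i/h\to1/m,\qquad\varepsilon h\sim m\alpha_k,\qquad\Omega=o(\varepsilon h),\qquad\mathbb E[S^2\mid\mathcal F_k]\le ch^2.$$

For the third relation, note that $\Omega=O(\varepsilon m/k)$, and that $\Omega=0$ if $\psi=1$. By Lemma 1(b), $\mathbb E[\bar X\mid\mathcal F_k]$ is within $\omega(m)+o(1)$ of $K$. Also $\mathbb E[\bar\xi\mid\mathcal F_k]=0$ exactly. All these estimates are uniform over behaviors.

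(a) Since $Q_\varepsilon$ is affine in $(\xi,A,C)$, inequality (10) gives

$$\mathbb E[Q_\varepsilon(\bar X,z_k)\mid\mathcal F_k]\le-qU_k-\big(\nu-c\,\omega(m)-o(1)\big)\|z_k\|^2.$$

Choose $m$ with $c\,\omega(m)\le\nu/2$. For all $k$ beyond a deterministic $k_0$, (8) then yields

$$\mathbb EU_{k+m}\le(1-q\varepsilon h)\,\mathbb EU_k+c\varepsilon h^2.$$

Put $e_k=\mathbb EU_k/\beta_k$. We have $\beta_k/\beta_{k+m}=1+(\psi+o(1))m/k$, and either $\chi<1$ or $q\alpha_0>\psi$. After increasing $k_0$, it follows that

$$e_{k+m}\le(1-c_1\alpha_k)e_k+c_2\alpha_k$$

for constants $c_1,c_2>0$. The moments $\mathbb EU_k$ for $k<k_0+m$ are bounded uniformly over behaviors, because $A_k$ and $C_k$ are bounded and $b_k$ has bounded second moments. By induction $e_k$ is uniformly bounded, and (5) completes the proof.

(b) Take $g=0$ and $L=0$. Then $Q_\varepsilon=2w^\top\xi-2w^\top Mw$, which does not involve $x$. For $m$ and then $k$ large, its conditional mean is at most $-2c_1\|w_k\|^2$, for some $c_1>0$. The quantity $e_k=\varepsilon h^2+\Omega$ is summable and is $o(\varepsilon h)$. Also $\varepsilon h\ge\alpha_k$. Hence (5) and (8) give

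$$\mathbb E[U_{k+m}\mid\mathcal F_k]\le(1+ce_k)U_k+ce_k-c_1\alpha_k\|w_k\|^2.$$

The theorem of Robbins and Siegmund (1971) says that a nonnegative adapted sequence obeying such an inequality, with $e_k$ summable, converges almost surely, and that the subtracted terms have a finite sum. We apply it on each residue class modulo $m$. Almost surely, then, $x_k$ is bounded and $\sum\alpha_k\|w_k\|^2<\infty$. The derivation of (14) did not use nonsingularity of $A$, so (14) and (7) show that $w_k$ is bounded too.

Let $x_\infty$ be a limit point of $x_k$, and fix $t>0$. We now weight windows by $\alpha_i$. Lemma 1(a) still applies, and $\sum\alpha_i\xi_i$ converges almost surely. Starting at each time of a subsequence along which $x_k\to x_\infty$, take three consecutive windows of length $t+o(1)$.

Because $\sum\alpha_i\|w_i\|^2<\infty$, the first window contains a time $k$ and the third a time $l$ with $w_k,w_l=o(1)$. Between these times, (2) gives $x_i=x_\infty+O(t)+o(1)$. By (1) and summation by parts,

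$$\sum_{k\le i<l}\alpha_i(\xi_i-A_ix_i-C_iw_i)=\sum_{k\le i<l}\varepsilon_i(w_{i+1}-w_i)=o(1).$$

The terms in $\xi_i$ sum to $o(1)$. By Cauchy–Schwarz, so do those in $C_iw_i$. Thus $\|\sum_{k\le i<l}\alpha_iA_ix_\infty\|\le ct^2+o(1)$. Dividing by the length of $[k,l)$ and using Lemma 1(a) gives $\min_{X\in K}\|Ax_\infty\|\le ct$. Since $t$ is arbitrary, $Ax_\infty=0$ for some $X\in K$. That is, $A(\theta^*+x_\infty)=b$. □

## 8. Counterexamples

We now examine the nonsingularity hypothesis, the rate, and the condition on the ratio. Kolter (2011) observed that off-policy TD fixpoints can be arbitrarily large. Corollary 1(b) turns that observation into a converse.

**Theorem 4** (Exact criterion for boundedness)**.** *Consider either algorithm, in either sampling setting, under (S1) and (S2). Suppose $C$ is nonsingular for all $d\in\mathcal D$, and $A$ is nonsingular for at least one. Then the following are equivalent.*

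*(i) $A$ is nonsingular for every $d\in\mathcal D$.*

*(ii) For all rewards and all behaviors, $\theta_k$ is bounded with probability one.*

*If (i) fails, then for every $R$ outside a proper subspace of $\mathbb R^N$, some behavior makes $\sup_k\|\theta_k\|=\infty$ with probability one.*

*Proof.* Corollary 1(a) shows that (i) implies (ii). Suppose instead that $A(d^0)$ is singular and $A(d^1)$ is not, and put $d^t=(1-t)d^0+td^1\in\mathcal D$. The polynomial $\det A(d^t)$ is not identically zero, so $A(d^t)$ is nonsingular for all small $t>0$.

The map $R\mapsto b(d^0)$ is onto, because $C(d^0)$ is nonsingular. So, for $R$ outside a proper subspace, $b(d^0)$ is not in the range of $A(d^0)$. For such $R$ we have $\|A(d^t)^{-1}b(d^t)\|\to\infty$ as $t\to0$, since a finite limit point would solve $A(d^0)\theta=b(d^0)$.

For each integer $j$, choose a fixed behavior with nonsingular $A$ whose TD fixpoint has norm greater than $j$. In phase $j$, follow it until $\|\theta_k\|>j$, and then start phase $j+1$. If a phase never ended, the behavior would converge, and by Corollary 1(b) $\theta_k$ would tend to that phase's fixpoint, which would end the phase. Thus every phase ends almost surely. □

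The remaining two examples use direct sampling on one problem. There are three states, with scalar features $1,1,0$ and transitions $1\to1$, $2\to3$ and $3\to3$. The discount is $\gamma=3/4$, and $\mathcal D$ consists of all distributions on states 1 and 2. Then $C_k=1$, while $A_k=1/4$ in state 1 and $A_k=1$ in state 2. Rewards have mean zero, so $V=0$ and $\theta^*=0$. The set $K$ is regular and (15) holds.

For fixed behavior and suitable two-timescale schedules, the mean-square error is $O(\alpha_k)$ (Kaledin et al. 2020). This fails for changing behavior. The mechanism is the one Han, Li and Zhang (2024) found for nonsmooth recursions; here the behavior supplies the nonsmoothness.

**Proposition 1** (The rate is sharp)**.** *Let the rewards be independent fair signs. Sample state 2 when $w_k>0$ and state 1 otherwise. For either algorithm, with the step sizes of Theorem 3 and $\psi<\chi$,*

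$$\limsup_k\ \mathbb E\theta_k^2/\beta_k>0.$$

*Proof.* Suppose that $\mathbb E\theta_k^2=o(\beta_k)$. Write $w_k=w'_k+w''_k$, where $w'_0=0$ and

$$w'_{k+1}=(1-\beta_k)w'_k+\beta_kr_k,\qquad w''_{k+1}=(1-\beta_k)w''_k-\beta_kA_k\theta_k.$$

Since $\psi<1$, we have $\beta_k/\beta_{k+1}=1+o(\beta_k)$. The recursions then give $\mathbb E(w'_k)^2\sim\beta_k/2$ and $\mathbb E|w''_k|=o(\sqrt{\beta_k})$.

As a weighted sum of independent signs, $w'_k$ has mean zero and satisfies $\mathbb E(w_k')^4\le3(\mathbb E(w_k')^2)^2$. By Hölder's inequality, $\mathbb E|w'_k|\ge(\mathbb E(w'_k)^2/3)^{1/2}$.

The behavior makes $A_kw_k=\frac58w_k+\frac38|w_k|$. Taking expectations in (2) gives

$$\mathbb E\theta_{k+1}-\mathbb E\theta_k=\alpha_k\big(\tfrac38\mathbb E|w'_k|+o(\sqrt{\beta_k})\big)\ge c_1\alpha_k\sqrt{\beta_k}$$

for large $k$, with $c_1>0$. Since $\chi\le1$, summing gives $\mathbb E\theta_{2k}-\mathbb E\theta_k\ge c_2\sqrt{\beta_k}$ with $c_2>0$. This contradicts $\mathbb E\theta_k=o(\sqrt{\beta_k})$. □

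The last example meets every step-size condition in Theorem 2 of Sutton et al. (2009). Of our hypotheses, it violates only the bounded variation of $\varepsilon_k$.

**Proposition 2** (An irregular ratio can cause divergence)**.** *Let the rewards be zero and $\beta_k=(k+8)^{-2/3}$. At even $k$, sample state 1 and use $\alpha_k=(k+8)^{-1}$. At odd $k$, sample state 2 and use $\alpha_k=(k+8)^{-2}$. Then TDC, started at $\theta_0=1$ and $w_0=0$, has $\theta_k\to\infty$.*

*Proof.* Put $e_k=-w_k/\theta_k$. The updates become

$$\frac{\theta_{k+1}}{\theta_k}=1+\alpha_k\big((1-A_k)e_k-A_k\big),\qquad e_{k+1}=\frac{(1-\beta_k)e_k+\beta_kA_k}{\theta_{k+1}/\theta_k}.$$

If $e_k\in[0,2]$, the last numerator lies in $[0,2-\beta_k]$ and the denominator is at least $1-\alpha_k\ge1-\beta_k/2$. By induction, $\theta_k>0$ and $e_k\in[0,2]$ for all $k$.

Consequently $e_{k+2}=e_k+2\beta_k(\frac58-e_k)+o(\beta_k)$, so $e_k\to\frac58$. At even $k$, therefore, $\log(\theta_{k+1}/\theta_k)=(\frac7{32}+o(1))\alpha_k$. These terms sum to infinity, while the terms at odd $k$ are absolutely summable. □

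## 9. Conclusion

GTD2 and TDC do not need a fixed behavior policy. Within a compact convex class, nonsingularity for each fixed behavior guarantees boundedness under every history-dependent behavior, and Theorem 4 shows that this criterion is exact. With two timescales, the fixed-behavior error bound carries over with its constant unchanged.

The rates behave differently. For representable value functions, a constant step-size ratio achieves mean-square error $O(1/k)$ against every behavior, whereas no polynomial schedule with separated timescales can guarantee this. We have not treated eligibility traces, or classes in which exploration may vanish so that $C$ becomes singular.
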